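\documentclass[runningheads,a4paper]{llncs}
\usepackage{times,amsmath,amssymb,framed}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lia}{\ensuremath{\mathrm{LIA}}}
\newcommand{\idiv}{\mathbin{\mathsf{div}}}
\newcommand{\imod}{\mathbin{\mathsf{mod}}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Anch}{\mathcal{A}}
\newcommand{\Diff}{\mathcal{D}}
\newcommand{\Mon}{\mathrm{Mon}}
\newcommand{\cell}{\mathrm{cell}}
\newcommand{\topof}{\mathrm{top}}
\newcommand{\Regions}{\mathsf{Regions}}

\begin{document}
\sloppy

\title{Coefficient-Independent Instantiation Bounds for\\
$\exists\forall$ Linear Integer Arithmetic in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Coefficient-Independent Instantiation Bounds}
\institute{}
\maketitle

\begin{abstract}
Counterexample-guided instantiation decides formulas
$\exists\vec a\,\forall\vec x\,\varphi$, where $\varphi$ is a Boolean
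combination of linear integer inequalities, but the known bounds on the number
of instances grow with the coefficients. For every fixed number $n$ of
universal variables, we give a polynomial-time selection function with which
the procedure of Reynolds, King and Kuncak halts after $O(m^n\log^\kappa m)$
instances. Here $m$ counts the inequalities that mention $\vec x$, and
$\kappa=n(n+1)^2/2$. The bound depends neither on the coefficients nor on the
number of existential variables. The selected terms use only linear operations
and nested division by constants, and have polynomial size when subterms are
shared. Conversely, some unsatisfiable formulas need $\Omega(m^n\log^{n-1}m)$
instances with such terms, however they are selected. The results are
asymptotic, with very large constants depending on $n$.
\end{abstract}

\section{Introduction}

An SMT solver usually handles a universal quantifier by replacing it with
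finitely many instances. Each instance enlarges the ground problem and causes
another round of solving, so the number of instances is a basic measure of the
cost of the method. In synthesis, it is also the number of branches in the
program extracted from a refutation.

Reynolds, King and Kuncak~\cite{RKK15} proved that instantiation alone decides
linear real arithmetic and linear integer arithmetic (\lia) with one quantifier
alternation. Their procedure repeatedly finds a counterexample and asks a
\emph{selection function} to turn it into a tuple of terms. Suppose that the
input has a fixed number $n$ of universal variables, and that $m$ inequalities
mention them. Over the reals there are $O(m)$ possible terms per variable, and
hence $O(m^n)$ instances. Over the integers the selection function also
enumerates residues, and the count depends on the largest coefficient $\Delta$.
Avoiding this behavior is listed as future work in~\cite{RKK15}.

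\begin{example}\label{ex:intro}
The following formula generalizes an example from~\cite{RKK15}:
\[
\exists a\,\forall xy\,(\Delta x+y\neq a\ \vee\ y<0\ \vee\ y>\Delta-1).
\]
When $x$ is processed first, the selection function of~\cite{RKK15} returns a
constant for $y$. Each instance then excludes at most one residue class of $a$
modulo $\Delta$, so $\Delta$ instances are needed. Yet the single tuple
$(a\idiv\Delta,\ a-\Delta\cdot(a\idiv\Delta))$ refutes the formula.
\qed
\end{example}

We show that integer division can always absorb the dependence on the
coefficients. For fixed $n$, the worst-case number of instances over the
integers is within a polylogarithmic factor of $m^n$. For $n\ge2$, some such
factor is necessary.

\paragraph{Related Work.}
The integer selection function of~\cite{RKK15} is a lazy form of Cooper's
method~\cite{Cooper72}. The journal version~\cite{RKK17} discusses extensions
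to mixed arithmetic and to further alternations. Other model-driven procedures
appear in~\cite{BJ15,FK16}. Haase et al.~\cite{HKMMZ24} eliminate a block of
integer quantifiers in singly exponential time; see also~\cite{CMS24}. Their
witnesses are affine functions of the parameters, and the number of witnesses
grows with $\Delta$. Akshay et al.~\cite{ABCZ25} assemble these witnesses into
Skolem circuits of exponential size.

For fixed $n$, the closest result that we know is due to Eisenbrand and
Shmonin~\cite[Theorem~4.1]{ES08}, who build on work of Kannan~\cite{Kannan92}.
For a system of $m$ inequalities with a varying right-hand side, they obtain
$O((m^{2n}\phi^{n-1})^{n\bar\omega(n)})$ candidate solutions, each a unimodular
image of a rounded affine function. Here $\phi$ is the largest bit size of a
column of the matrix, and $\bar\omega(n)$ is a product of $n$ flatness
constants. Nested rounding was used earlier by Blair and Jeroslow~\cite{BJ82}
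to describe value functions of integer programs.

A standard way to cover the integer points of a polyhedron is to group them by
the binary orders of magnitude of their slacks~\cite{CHKM92,GR20,AH26}. This
costs a power of $\log\Delta$. We start from the same idea, but name an order
of magnitude through a search tree of polynomial size in $m$, using the split
nodes familiar from range searching~\cite{BCKO08}. The resulting covering
theorem has the form of a sample compression scheme with side
information~\cite{LW86}. Our description of orders of magnitude by difference
constraints is modeled on the cells of tropical linear spaces~\cite{Speyer08}.

\paragraph{Contributions.}
All results concern one quantifier alternation and a fixed number $n$ of
universal integer variables. Section~\ref{sec:qi} recalls the procedure
of~\cite{RKK15}. Section~\ref{sec:cover} proves a covering theorem for
hyperplane arrangements, which is the main technical step.
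Section~\ref{sec:lia} derives a polynomial-time selection function for \lia{}
that needs $O(m^n\log^\kappa m)$ instances, where $\kappa=n(n+1)^2/2$, and
extends the bound to mixed arithmetic. Section~\ref{sec:lower} shows that
$\Omega(m^n\log^{n-1}m)$ instances can be necessary when terms are built from
linear operations and division by constants. The exponent of $m$ is therefore
optimal for such terms. We do not determine the exact exponent of the
logarithm, and we report no implementation.

\subsection{Preliminaries}

Throughout, $n\ge1$ is fixed and $m\ge2$. Hidden constants and degrees of
polynomials may depend on $n$, and on nothing else. Numbers are written in
binary, logarithms have base two, and a \emph{power of two} may have a negative
exponent. We put $k=n(n+1)/2$, so that $\kappa=(n+1)k$.

A \emph{\lia-formula} $\varphi[\vec a,\vec x]$ is a Boolean combination of
linear inequalities with integer coefficients. Its integer variables are
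$\vec x=(x_1,\dots,x_n)$ and any number of \emph{parameters} $\vec a$. An
equality counts as two inequalities, and there are no divisibility atoms. We
let $m$ be a bound on the number of atoms that mention $\vec x$.

A \emph{term} is built from parameters and integer constants by addition,
multiplication by integer constants, and the operations
$s\idiv d=\lfloor s/d\rfloor$ for integer constants $d\ge1$. Division rounding
up and $s\imod d$ are expressible, so the terms selected for \lia{}
in~\cite{RKK15} are included. Terms are stored with shared subterms. They
contain no conditionals; with conditionals, a whole Skolem function could be
written as one instance.

We use three classical results.
\begin{description}
\item[Proximity] (\cite{CGST86}; \cite[Theorem~17.2]{Schrijver86} with zero
objective). Let $A$ be an integer matrix with $n$ columns whose subdeterminants
are at most $D$ in absolute value. If $\{x: Ax\le b\}$ contains an integer
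point, then each of its points is within $\ell_\infty$-distance $nD$ of one of
its integer points.
\item[Lenstra's theorem] \cite{Lenstra83}. Given rational linear inequalities
in a fixed number of real and integer variables, one can find a solution or
report that none exists in polynomial time.
\item[Minkowski's second theorem] \cite{Cassels59}. If $\mu_1\le\dots\le\mu_n$
are the successive minima of a lattice $L\subseteq\R^n$ with respect to a
symmetric convex body $Y$, then
$\mu_1\cdots\mu_n\operatorname{vol}(Y)\le2^n\det L$.
\end{description}

\section{Quantifier Instantiation and Complete Sets}\label{sec:qi}

\subsection{The Procedure and Its Number of Instances}

\begin{figure}[t]
\begin{framed}
$\mathcal P_{\mathcal S}(\exists\vec a\,\forall\vec x\,\varphi)$:
start with $\Gamma=\emptyset$ and repeat the following steps.
\begin{enumerate}
\item If $\Gamma$ has no model, answer ``unsat''.
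\item If $\Gamma\cup\{\neg\varphi[\vec a,\vec x]\}$ has no model, answer
``sat''.
\item Otherwise, pass a model of the latter set to $\mathcal S$, receive a
tuple of terms $\vec t$, and add $\varphi[\vec a,\vec t\,]$ to $\Gamma$.
\end{enumerate}
\end{framed}
\vspace{-2ex}
\caption{The procedure of~\cite{RKK15} with selection function $\mathcal S$.}
\label{fig:proc}
\end{figure}

Figure~\ref{fig:proc} recalls the procedure. For the satisfiability checks,
each subterm $s\idiv d$ is replaced by a fresh constant $e$ subject to
$de\le s<de+d$. This turns an instance into a \lia-formula with polynomial
overhead.

\begin{definition}
A finite set $\TT$ of $n$-tuples of terms is \emph{complete} for $\varphi$ if
$\forall\vec x\,\varphi[\vec a,\vec x]$ and
$\bigwedge_{\vec t\in\TT}\varphi[\vec a,\vec t\,]$ have the same truth value
for every $\vec a$.
\end{definition}

For a complete set $\TT$, let $\mathcal S_\TT$ return the first $\vec t\in\TT$
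whose instance is false in the given model.

\begin{lemma}\label{lem:complete}
Whenever $\mathcal P_{\mathcal S}$ halts, the selected tuples form a complete
set and the answer is correct. If $\TT$ is complete, then
$\mathcal P_{\mathcal S_\TT}$ halts after at most $|\TT|$ instances.
\end{lemma}
\begin{proof}
The formula $\forall\vec x\,\varphi$ always entails $\Gamma$. Under either
halting condition, $\Gamma$ also entails $\forall\vec x\,\varphi$. This gives
the first claim. A model in Step~3 falsifies $\forall\vec x\,\varphi$, so it
falsifies the instance of some $\vec t\in\TT$. Since the model satisfies
$\Gamma$, this tuple has not been selected before.
\qed
\end{proof}

\subsection{What Terms Can Compute}

Terms are nearly linear on unbounded inputs, but they can simulate algorithms
on bounded inputs. Both facts are folklore. The first is used for the lower
bound and the second for the upper bound.

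\begin{lemma}\label{lem:periodic}
For every term $t$ there are an integer $P_0\ge1$ and a rational linear form
$\ell$ such that $t(\vec a+P\vec d)=t(\vec a)+P\ell(\vec d)$ for all integer
vectors $\vec a,\vec d$ and all multiples $P$ of $P_0$.
\end{lemma}
\begin{proof}
We use induction on $t$. For sums, take a common multiple. If $(P_0,\ell)$
works for $s$, then $P_0\ell(\vec d)$ is always an integer, so $(eP_0,\ell/e)$
works for $s\idiv e$. The other cases are immediate.
\qed
\end{proof}

\begin{lemma}\label{lem:circuit}
Fix a polynomial-time algorithm that maps auxiliary data and an integer vector
$c$ to an integer vector. Given the data, the dimension of $c$, and bounds
$K,M$ such that inputs with $\|c\|_\infty\le K$ give outputs in $[-M,M]^n$, one
can construct in polynomial time a tuple of terms in $c$ that computes the
output on all these inputs.
\end{lemma}
\begin{proof}
Construct a Boolean circuit that maps the bits of the numbers $c_i+K$ to the
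bits of the outputs increased by $M$~\cite[Chapter~6]{AB09}. Bit $j$ of $s\ge0$
is $(s\idiv2^j)\imod2$. For bits $p$ and $q$, negation is $1-p$ and conjunction
is $(p+q)\idiv2$. Each output is an affine combination of its bits.
\qed
\end{proof}

\section{Covering the Cells of an Arrangement}\label{sec:cover}

A \emph{form} is an affine function on $\R^n$. A \emph{basis} consists of $n$
forms with linearly independent linear parts. If no form of a family $T$
vanishes at $z$, we put
\[
\cell(T,z)=\{y\in\R^n: h(y)/h(z)>0\text{ for all }h\in T\}.
\]
Let $H$ be an indexed family of $m$ forms whose coefficients, including the
constant ones, are integers in $[-M,M]$. Call $(T,z)$ \emph{admissible} if
$T\subseteq H$ contains a basis, $z\in\Z^n\cap[-M,M]^n$, and no form of $T$
vanishes at $z$.

We will assign a short list of convex regions to each basis $B\subseteq H$. The
list is computed without knowing $T$ or $z$. Nevertheless, for every admissible
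pair, some basis $B\subseteq T$ will list a region that contains $z$ and lies
in $\cell(T,z)$.

The proof first finds coordinates $u_1,\dots,u_n$ in which the forms of $T$ can
be evaluated at $z$ without much cancellation. It then remains to name the
orders of magnitude of these coordinates. The acceptable orders of magnitude
include a polytope of difference constraints, and we cover that polytope by
pieces computed from its vertices. Finally, we show that one basis in $T$
reveals both the coordinates and the required vertex. The next three
subsections supply one tool for each of these steps.

\subsection{Anchors on a Line}

Store a finite set $U$ of rationals in a balanced binary search tree. Each
element has $O(1+\log|U|)$ ancestors; we count it among its own ancestors and
descendants. If an interval $I$ meets $U$, then the lowest common ancestor of
$I\cap U$ lies in $I$. We denote it by $\topof(I)$.

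Let $G^*\ge1$ be an integer constant, to be fixed in Section~\ref{sec:regions}.
For $e\in U$, the list $\Anch_U(e)$ contains the following pairs for each
ancestor $p$ of $e$:
\begin{itemize}
\item $(p,r_p)$, where $r_p\in(0,\infty]$ is the distance from $p$ to the
elements of $U$ that are not descendants of $p$;
\item all $(\tau,G\rho)$ such that $G\in\{1,\dots,G^*\}$, $\rho$ is a power of
two with $\rho\le|e-p|\le6G^*\rho$, and $\tau\in\rho\Z$ satisfies
$|e-\tau|<G\rho$.
\end{itemize}
Each ancestor contributes $O(1)$ pairs.

\begin{lemma}\label{lem:anchor}
Let $y\in\R$, let $\rho$ be a power of two, and let $G\in\{1,\dots,G^*\}$.
There is a pair $(\tau,r)$ that lies in $\Anch_U(e)$ for every $e\in U$ with
$|e-\tau|<r$, and that satisfies one of the following:
\[
\text{(a)}\ \ |\tau-y|\le\rho\text{ and }r\ge G\rho;
\qquad
\text{(b)}\ \ |\tau-y|\le3G\rho\text{ and }r\ge G^*\rho.
\]
\end{lemma}
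\begin{proof}
Let $I=[y-4G^*\rho,\,y+4G^*\rho]$. Suppose first that $I$ meets $U$ and that
$p=\topof(I)$ satisfies $|p-y|\le3G\rho$. Take $(p,r_p)$. All elements of
$I\cap U$ descend from $p$, so $r_p\ge(4G^*-3G)\rho$, and (b) holds. Every
$e\in U$ with $|e-p|<r_p$ descends from $p$ and so lists this pair.

Otherwise take $\tau=\rho\lfloor y/\rho\rfloor$ and $r=G\rho$, which satisfy
(a). Let $e\in U$ with $|e-\tau|<r$. Then $|e-y|<2G\rho$, so $e\in I$, and
$p=\topof(I)$ exists and is an ancestor of $e$. From
$3G\rho<|p-y|\le4G^*\rho$ we get $\rho\le|e-p|\le6G^*\rho$. Hence $e$ lists
$(\tau,r)$.
\qed
\end{proof}

\subsection{Difference Constraints}

For a matrix $c=(c_{ij})$ indexed by distinct $i,j\in\{0,\dots,n\}$, define the
polytope
\[
Q(c)=\{X\in\R^{n+1}: X_0=0\text{ and }X_i-X_j\le c_{ij}\text{ for all }i\ne j\}.
\]
For a finite set $U\subseteq\Z$, let $U^+$ be the set of sums of at most $n$
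elements of $U\cup-U$. The constraints that are tight at a vertex $v$ of $Q(c)$
form a connected graph on $\{0,\dots,n\}$, since otherwise a component not
containing $0$ could be shifted in both directions. Thus, if $c$ has entries in
$U$, all differences $v_i-v_j$ lie in $U^+$.

\begin{lemma}\label{lem:diff}
From $U$ and $v\in\Z^{n+1}$ one can compute in polynomial time a list
$\Diff_U(v)$ of $O((1+\log|U|)^{nk})$ integer matrices, so that the following
holds. If $c$ has entries in $U$ and $X\in Q(c)$, then
$X\in Q(\hat c)\subseteq Q(c)$ for some vertex $v$ of $Q(c)$ and some
$\hat c\in\Diff_U(v)$.
\end{lemma}
\begin{proof}
We first construct, in each nonempty face $\Phi$ of $Q(c)$, a point $p(\Phi)$
that every vertex of $\Phi$ can list. Let
$c^\Phi_{ij}=\max_{Y\in\Phi}(Y_i-Y_j)$. A face is itself defined by difference
constraints, so $\Phi=Q(c^\Phi)$. Also,
$c^\Phi_{ij}\le c^\Phi_{il}+c^\Phi_{lj}$. Using the search tree of $U^+$, put
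\[
g_{ij}=-g_{ji}=\topof\bigl([-c^\Phi_{ji},\,c^\Phi_{ij}]\bigr)\qquad(i<j).
\]
Then $g\le c^\Phi$ entrywise. Moreover, for $i<j$, the number $g_{ij}$ is an
ancestor of $v_i-v_j$ for every vertex $v$ of $\Phi$.

Regard $g$ as arc weights on the complete directed graph. We raise weights,
keeping $g\le c^\Phi$, until no cycle is negative. Take a negative simple cycle
with the fewest arcs, of weight $-\omega$. It has at least three arcs, because
$g_{ij}+g_{ji}\ge0$. Let $(i,l)$ and $(l,j)$ be consecutive arcs on it.
Replacing them by $(i,j)$ gives a nonnegative cycle, so
\[
c^\Phi_{il}+c^\Phi_{lj}\ \ge\ c^\Phi_{ij}\ \ge\ g_{ij}\ \ge\
g_{il}+g_{lj}+\omega .
\]
Thus, of any two consecutive arcs, one has $c^\Phi-g\ge\omega/2$. As there are
at least three arcs, at least two have this property. Raise two such arcs by
$\omega/2$. The cycle now has weight zero and is never negative again. The
process therefore stops after $O(1)$ steps.

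Let $p(\Phi)_i$ be the least weight of a path from $i$ to $0$ under the final
weights. Then $p(\Phi)\in Q(g)\subseteq Q(c^\Phi)=\Phi$.

Given only $v$, we can try all ancestors of the $v_i-v_j$ as initial values,
and all choices of a negative simple cycle and two of its arcs in each step.
This gives a set $\Pi(v)$ of $O((1+\log|U|)^k)$ points. It contains $p(\Phi)$
whenever $v$ is a vertex of $\Phi$. Let $\Diff_U(v)$ consist of the matrices
\[
\hat c_{ij}=\Bigl\lceil\,\max_{Y\in Z\cup\{v\}}(Y_i-Y_j)\Bigr\rceil,
\qquad Z\subseteq\Pi(v),\quad|Z|\le n .
\]
If some $v_i-v_j$ is outside $U^+$, the list is empty.

Now let $X\in Q(c)$. There is a chain of faces
$Q(c)=\Phi_0\supsetneq\dots\supsetneq\Phi_r=\{v\}$ such that $X$ is in the
convex hull of $p(\Phi_0),\dots,p(\Phi_r)$. Indeed, if $X=p(\Phi_0)$, any chain
will do. Otherwise the ray from $p(\Phi_0)$ through $X$ leaves $\Phi_0$ at a
point of a proper face, and we continue with that point and that face. We have
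$r\le n$ and $p(\Phi_r)=v$. Take $Z=\{p(\Phi_0),\dots,p(\Phi_{r-1})\}$. Then
$X\in Q(\hat c)$ by convexity, and $\hat c\le c$ because $c$ is integral.
\qed
\end{proof}

\subsection{Choosing a Basis}

Consider a finite family of vectors $q_h=(q_{h,0},\dots,q_{h,n})$, $h\in T$.
For $B\subseteq T$ of size $n$, let $\det_q(B)$ be the absolute value of the
determinant of these vectors in columns $1,\dots,n$. For $T'\subseteq T$, let
$\GG_q(T',\varepsilon)$ be the graph on $\{0,\dots,n\}$ that joins $i$ and $j$
if $|q_{h,i}|\ge\varepsilon$ and $|q_{h,j}|\ge\varepsilon$ for some $h\in T'$.

\begin{lemma}\label{lem:basis}
Let $0<\varepsilon\le1\le C$, and put $C'=n!\,C^n$ and
$\delta=\frac12(\varepsilon^2/C')^n$. Let $\GG_0$ be a graph on
$\{0,\dots,n\}$. Suppose that all $|q_{h,i}|\le C$, that
$\det_q(B_0)\ge\varepsilon$ for some $B_0\subseteq T$, and that
$\GG_0\cup\GG_q(T,\varepsilon)$ is connected. Then there is $B\subseteq T$ such
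that $\det_q(B)\ge\delta$ and $\GG_0\cup\GG_q(B,\delta)$ is connected.
\end{lemma}
\begin{proof}
Let $\delta_1=\varepsilon^n/(2C')$, so that $\delta\le\delta_1\le\varepsilon$.
We pick $h_1,h_2,\dots$ in turn. Let $S_s$ be the component of $0$ in
$\GG_0\cup\GG_q(\{h_1,\dots,h_s\},\delta_1)$. If $S_s$ is not the whole vertex
set, an edge of $\GG_q(T,\varepsilon)$ leaves it. Let $h_{s+1}$ witness this
edge, and let $p_{s+1}$ be its end outside $S_s$. Since the other end is in
$S_s$, every $i$ with $|q_{h_{s+1},i}|\ge\delta_1$ lies in $S_{s+1}$. After
$r\le n$ steps the graph is connected.

The indices $p_1,\dots,p_r$ are distinct and nonzero. In absolute value, the
matrix $(q_{h_s,p_t})_{s,t\le r}$ has diagonal entries at least $\varepsilon$,
and entries less than $\delta_1$ above the diagonal. Its determinant is
therefore at least $\varepsilon^n-C'\delta_1=\varepsilon^n/2$ in absolute
value.

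Restrict all vectors to columns $1,\dots,n$. Adding $n-r$ unit vectors to
$q_{h_1},\dots,q_{h_r}$ gives a square matrix with the same determinant up to
sign. By Cramer's rule, each unit vector is a combination of the vectors of
$B_0$ with coefficients of total absolute value at most $C'/\varepsilon$. By
multilinearity, the unit vectors can be replaced by vectors of $B_0$ so that
the absolute determinant is at least
$(\varepsilon^n/2)(\varepsilon/C')^n=\delta$. Let $B$ index the resulting rows.
\qed
\end{proof}

\subsection{The Covering Procedure and Its Correctness}\label{sec:regions}

To an integer $E\ge1$ we associate the constants
\begin{gather*}
C=2\bigl(1+2(1+E)^n\bigr)^n,\qquad C'=n!\,C^n,\qquad
\eta=\frac1{4(n+1)!\,C^{2n}},\\
\delta=\frac12\Bigl(\frac{\eta^2}{4C'}\Bigr)^{n},\qquad
F=F(E)=\lfloor C'^2/\delta\rfloor+1 .
\end{gather*}
Thus $\delta\le\eta/2$ is the constant of Lemma~\ref{lem:basis} for
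$\varepsilon=\eta/2$. Define an increasing sequence by $G_0=1$ and
$G_{s+1}=F(3G_s)$, and let $G^*=G_{2^k}$. This sequence depends only on $n$. We
also put $\Lambda=\lceil\log(4(n+1)!\,M^{n+1})\rceil$.

A form is \emph{monic of level $j$} if it is $x_j$ plus an affine function of
$x_1,\dots,x_{j-1}$. For $H'\subseteq H$, let $\Mon_j(H')$ be the set of forms
$f$ such that, for some $n-j+1$ members of $H'$, $f$ is the only monic form of
level $j$ in their linear span. Then $|\Mon_j(H)|\le m^n$, and
$|\Mon_j(B)|\le2^n$ for a basis $B$. Given $u_0=1$ and monic forms $u_i$ of
level $i$ for $0<i<j$, each monic form of level $j$ can be written uniquely as
\[
f=x_j-\sum_{i<j}\gamma_i(f)\,u_i .
\]
Figure~\ref{fig:regions} defines a nondeterministic procedure. We write
$\Regions(H,M,B)$ for the list of the outputs of all its runs, in a fixed
order.

\begin{figure}[t]
\begin{framed}
$\Regions(H,M,B)$:
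\begin{enumerate}
\item Let $u_0=1$. For $j=1,\dots,n$:
  \begin{itemize}
  \item let $U_{ji}=\{\gamma_i(f): f\in\Mon_j(H)\}$ for $0\le i<j$;
  \item choose $f_j\in\Mon_j(B)$, and choose
  $(\tau_{ji},r_{ji})\in\Anch_{U_{ji}}(\gamma_i(f_j))$ for $0\le i<j$;
  \item let $u_j=x_j-\sum_{i<j}\tau_{ji}u_i$.
  \end{itemize}
\item Choose $s\in\{0,\dots,2^k-1\}$ and take the constants for $E=3G_s$. Write
each $h\in H$ as $\sum_i\alpha_{h,i}u_i$. For $H'\subseteq H$, let $U(H')$
consist of
  \begin{itemize}
  \item $2\Lambda$, and $\lfloor\log(r_{ji}/F)\rfloor$ for all finite $r_{ji}$;
  \item all $e\in\Z$ with
  $\delta/C\le2^e|\alpha_{h,i}/\alpha_{h,j}|\le C/\delta$ for some $h\in H'$
  and $i\ne j$ with $\alpha_{h,j}\ne0$.
  \end{itemize}
\item Choose $v$ with $v_0=0$ and $v_1,\dots,v_n\in U(B)^+$. Choose
$\hat c\in\Diff_{U(H)}(v)$.
\item Choose $\zeta_1,\dots,\zeta_n\in\eta\Z\cap[-C,C]$. Output the set $R$ of
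all $y\in\R^n$ for which some $W\in\R^{n+1}$ satisfies
\[
W_0=1,\qquad W_i\le2^{\hat c_{ij}}W_j\ \ (i\ne j),\qquad
|u_i(y)-\zeta_iW_i|\le\eta W_i\ \ (i\ge1).
\]
\end{enumerate}
\end{framed}
\vspace{-2ex}
\caption{The regions assigned to a basis $B\subseteq H$. Each region is
represented by the linear system in Step~4.}
\label{fig:regions}
\end{figure}

For the next three lemmas, fix an admissible pair $(T,z)$. We first describe
the choices of a successful run, and then find a basis that can make them.

\begin{lemma}\label{lem:coords}
There are $s<2^k$, powers of two $w_0=1,w_1,\dots,w_n$ with
$|\log w_j|\le\Lambda$, and pairs $(\tau_{ji},r_{ji})$ with the following
properties. Define $u_j$ and $U_{ji}$ as in Step~1, take the constants for
$E=3G_s$, put $\xi_i=u_i/w_i$, and write $h/h(z)=\sum_iq_{h,i}\xi_i$ for
$h\in T$. Then:
\begin{enumerate}
\item $r_{ji}\ge Fw_j/w_i$, and $(\tau_{ji},r_{ji})\in\Anch_{U_{ji}}(e)$ for
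all $e\in U_{ji}$ with $|e-\tau_{ji}|<r_{ji}$;
\item $|\xi_i(z)|\le C$ and $|q_{h,i}|\le C$ for all $h\in T$ and all $i$;
\item $\det_q(B_0)\ge C^{-n}$ for some $B_0\subseteq T$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $T$ contains a basis,
\[
\|f\|=\min\Bigl\{|\lambda_0|+\sum_{h\in T}|\lambda_h|\ :\
f=\lambda_0+\sum_{h\in T}\lambda_h\,\frac{h}{h(z)}\Bigr\}
\]
is a norm on the space of forms. We have $|f(z)|\le\|f\|$, and hence
$\|1\|=\|h/h(z)\|=1$. Let $g_j$ be a monic form of level $j$ of least norm, and
let $w_j$ be the power of two with $\|g_j\|\le w_j<2\|g_j\|$.

For $h\in T$ we have $1\le|h(z)|\le(n+1)M^2$. Comparing coefficients of $x_j$
gives $\|g_j\|\ge1/M$. By Cramer's rule, $x_j-z_j$ is a combination of the
forms $h-h(z)$, for $h$ in a basis, with coefficients of total absolute value
at most $n!\,M^{n-1}$. So $\|g_j\|\le\|x_j-z_j\|\le2(n+1)!\,M^{n+1}$. This
proves $|\log w_j|\le\Lambda$.

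We choose the $k$ pairs in order of increasing $j$. We maintain indices $s<t$,
initially $0$ and $2^k$, such that all pairs chosen so far satisfy
\begin{equation}\label{eq:inv}
|\tau_{ji}-\gamma_i(g_j)|\le3G_s\,w_j/w_i
\qquad\text{and}\qquad r_{ji}\ge G_t\,w_j/w_i .
\end{equation}
For the next pair, put $p=(s+t)/2$ and apply Lemma~\ref{lem:anchor} to $U_{ji}$
with $y=\gamma_i(g_j)$, $\rho=w_j/w_i$ and $G=G_p$. In case (a) replace $t$ by
$p$, and in case (b) replace $s$ by $p$. Either change
preserves~\eqref{eq:inv}. After $k$ steps $t=s+1$, so $G_t=F(E)$. This proves
part~1.

Since $u_j=g_j+\sum_{i<j}(\gamma_i(g_j)-\tau_{ji})u_i$, we get
$\|\xi_j\|\le1+E\sum_{i<j}\|\xi_i\|$. By induction,
\[
|\xi_j(z)|\le\|\xi_j\|\le(1+E)^j\le C .
\]
Let $f=\sum_i\beta_i\xi_i$ be any form, and put
$f^{(j)}=\sum_{i\le j}\beta_i\xi_i$. The minimality of $g_j$ gives
$|\beta_j|\le2\|f^{(j)}\|$ for $j\ge1$, and this also holds for $j=0$. Hence
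$\|f^{(j-1)}\|\le(1+2(1+E)^n)\|f^{(j)}\|$. It follows that
$|\beta_j|\le C\|f\|$ for all $j$. Taking $f=h/h(z)$ completes part~2.

Finally, $\|\xi_i\|\le C$ shows that, in columns $1,\dots,n$, each unit vector
is a combination of the $q_h$ with coefficients of total absolute value at most
$C$. Expanding the determinant of the identity matrix by multilinearity gives
part~3.
\qed
\end{proof}

Fix these data. Call an index $j$ \emph{large} for $h\in T$ if
$|q_{h,j}|\ge\eta$. Every $h\in T$ has a large index, because
$\sum_iq_{h,i}\xi_i(z)=1$ and $\eta\le1/((n+1)C)$. For $q_{h,i}\ne0$, let
$d_{h,i}=\max\{0,\lfloor\log(\eta/|q_{h,i}|)\rfloor\}$. Thus $d_{h,i}=0$ if $i$
is large, and otherwise $\eta/2<2^{d_{h,i}}|q_{h,i}|\le\eta$. Let $Q$ be the
set of $X\in\R^{n+1}$ with $X_0=0$ and
\begin{align}
X_i-X_j&\le2\Lambda
 &&\text{for }i\ne j,\label{eq:q1}\\
X_j-X_i&\le\lfloor\log(r_{ji}/F)\rfloor
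 &&\text{for }i<j\text{ with }r_{ji}<\infty,\label{eq:q2}\\
X_i-X_j&\le\log(w_i/w_j)+d_{h,i}
 &&\text{for }h\in T,\ j\text{ large for }h,\ i\ne j,\ q_{h,i}\ne0.
 \label{eq:q3}
\end{align}
The point $X^0=(\log w_i)_i$ lies in $Q$, by Lemma~\ref{lem:coords} and because
it is integral. If $e$ is the right-hand side of~\eqref{eq:q3}, then
$q_{h,i}=\alpha_{h,i}w_i/h(z)$ gives
\[
2^e|\alpha_{h,i}/\alpha_{h,j}|=2^{d_{h,i}}|q_{h,i}|/|q_{h,j}|
\in[\eta/(2C),\,C/\eta].
\]
So all right-hand sides lie in $U(H)$, and $Q=Q(c)$ for a matrix $c$ with
entries in $U(H)$.

Let $X\in Q$ and put $\theta_i=2^{X_i}/w_i$. By~\eqref{eq:q3}, the number
$\theta_j$ is the same for all $j$ that are large for $h$; call it $\theta_h$.
With $q^X_{h,i}=q_{h,i}\theta_i/\theta_h$ we have
\begin{equation}\label{eq:rescale}
\frac{h}{h(z)\,\theta_h}=\sum_{i=0}^nq^X_{h,i}\,\frac{u_i}{2^{X_i}},
\qquad|q^X_{h,i}-q_{h,i}|\le\eta,\qquad|q^X_{h,i}|\le C .
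\end{equation}
Indeed, large entries and zero entries are unchanged. Any other entry keeps its
sign and, by~\eqref{eq:q3}, remains at most $\eta$ in absolute value.

\begin{lemma}\label{lem:inside}
Suppose that $X^0\in Q(\hat c)\subseteq Q$ and that
$|\zeta_i-\xi_i(z)|\le\eta$ for $i\ge1$. Then the set $R$ of Step~4 satisfies
$z\in R\subseteq\cell(T,z)$.
\end{lemma}
\begin{proof}
Taking $W=w$ shows $z\in R$. Let $y\in R$, with witness $W$. All $W_j$ are
positive, since $1\le2^{\hat c_{0j}}W_j$ for $j\ge1$. So $X=(\log W_i)_i$ is
defined and lies in $Q$. For all $i$, including $i=0$, we have
$|u_i(y)/W_i-\xi_i(z)|\le2\eta$. By~\eqref{eq:rescale}, each $h\in T$ satisfies
\[
\frac{h(y)}{h(z)\,\theta_h}\ \ge\ \sum_iq_{h,i}\,\xi_i(z)-3(n+1)C\eta
\ =\ 1-3(n+1)C\eta\ >\ 0 .
\]
Since $\theta_h>0$, the point $y$ lies in $\cell(T,z)$.
\qed
\end{proof}

\begin{lemma}\label{lem:reveal}
For every vertex $v$ of $Q$ there is a basis $B\subseteq T$ for which Step~1
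can choose the pairs of Lemma~\ref{lem:coords}, and Step~3 can then choose $v$.
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:basis} to the vectors $q^v_h$, with
$\varepsilon=\eta/2$. By~\eqref{eq:rescale} and Lemma~\ref{lem:coords},
\[
\det\nolimits_{q^v}(B_0)\ge C^{-n}-n\cdot n!\,C^{n-1}\eta
\ge C^{-n}/2\ge\varepsilon .
\]
Let $\GG_0$ be the graph of the constraints~\eqref{eq:q1} and~\eqref{eq:q2}
that are tight at $v$. If a constraint~\eqref{eq:q3} is tight, then
$|q^v_{h,j}|\ge\eta$ and $|q^v_{h,i}|=2^{d_{h,i}}|q_{h,i}|>\eta/2$, so
$\{i,j\}$ is an edge of $\GG_{q^v}(T,\varepsilon)$. As $v$ is a vertex,
$\GG_0\cup\GG_{q^v}(T,\varepsilon)$ is connected. We obtain $B\subseteq T$ such
that $\det_{q^v}(B)\ge\delta$ and $\GG_0\cup\GG_{q^v}(B,\delta)$ is connected.
In particular, $B$ is a basis.

Consider round $j$ of Step~1, and assume that the earlier rounds have produced
$u_0,\dots,u_{j-1}$. Apply the Laplace expansion along columns $j,\dots,n$ to
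the determinant of $B$. It shows that some $n-j+1$ of the rows have a minor of
absolute value at least $\delta/C'$ in these columns. Exactly one combination
of these rows has the entries $(1,0,\dots,0)$ in columns $j,\dots,n$. By
Cramer's rule, its entries $\beta_0,\dots,\beta_{j-1}$ in the other columns
satisfy $|\beta_i|\le C'^2/\delta<F$. By~\eqref{eq:rescale}, the form
\[
f_j=u_j+\sum_{i<j}\beta_i\,2^{v_j-v_i}u_i
\]
is thus the only monic form of level $j$ in the span of the corresponding
members of $B$. So $f_j\in\Mon_j(B)$ and $\gamma_i(f_j)\in U_{ji}$.
By~\eqref{eq:q2},
\[
|\gamma_i(f_j)-\tau_{ji}|=|\beta_i|\,2^{v_j-v_i}<F\,2^{v_j-v_i}\le r_{ji}.
\]
Part~1 of Lemma~\ref{lem:coords} now shows that $(\tau_{ji},r_{ji})$ can be
chosen.

For Step~3, recall that $v$ is integral. If $h\in B$ witnesses an edge
$\{i,j\}$ of $\GG_{q^v}(B,\delta)$, then
\[
2^{v_i-v_j}|\alpha_{h,i}/\alpha_{h,j}|=|q^v_{h,i}/q^v_{h,j}|
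\in[\delta/C,\,C/\delta],
\]
so $v_i-v_j\in U(B)$. For an edge $\{i,j\}$ of $\GG_0$, one of $\pm(v_i-v_j)$
lies in $U(B)$ by definition. Summing along paths to $0$ gives $v_i\in U(B)^+$
for all $i$.
\qed
\end{proof}

\begin{theorem}\label{thm:cover}
Fix $n$. For each basis $B\subseteq H$, the list $\Regions(H,M,B)$ has length
$O(\log^\kappa m)$ and can be computed in time polynomial in $m$ and $\log M$.
For every admissible $(T,z)$ there are a basis $B\subseteq T$ and a region $R$
in its list such that $z\in R\subseteq\cell(T,z)$.
\end{theorem}
\begin{proof}
Step~1 has $O(\log^km)$ outcomes, since $|U_{ji}|\le m^n$. We have
$|U(B)|=O(1)$ and $|U(H)|=O(m)$, so Step~3 has $O(\log^{nk}m)$ outcomes.
Steps~2 and~4 have $O(1)$ outcomes. This gives the length. Step~1 consists of
$n$ rounds of linear algebra and sorting, so its numbers have polynomial bit
size. The elements of $U(H)$, and hence the entries of $\hat c$, have
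polynomial absolute value. Thus the numbers $2^{\hat c_{ij}}$ have polynomial
bit size, and the time bound follows.

Given $(T,z)$, take the data of Lemma~\ref{lem:coords}. Lemma~\ref{lem:diff}
gives a vertex $v$ of $Q$ and $\hat c\in\Diff_{U(H)}(v)$ with
$X^0\in Q(\hat c)\subseteq Q$. By Lemma~\ref{lem:reveal}, a run for some basis
$B\subseteq T$ makes all these choices. In Step~4, let $\zeta_i$ be $\xi_i(z)$
rounded toward zero to a multiple of $\eta$, and apply Lemma~\ref{lem:inside}.
\qed
\end{proof}

\section{Instantiation for \lia-Formulas}\label{sec:lia}

Write the atoms of $\varphi$ that mention $\vec x$ as $A_ix\le b_i(\vec a)$.
Append the $n$ rows $x_j\le0$, so that the matrix $A$ has rank $n$ and at most
$m+n$ rows. Let $\Delta$ be its largest entry in absolute value, and put
\begin{gather*}
D=n!\,\Delta^n,\qquad S=2n^2\Delta D+2,\qquad S'=2n\Delta DS,\\
N=DS',\qquad K=S'+n\Delta N,\qquad M=2K+1+S .
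\end{gather*}
The number $D$ bounds the subdeterminants of $A$. For a set $J$ of $n$ linearly
independent rows, Cramer's rule gives
\begin{equation}\label{eq:inverse}
\|y\|_\infty\le D\,\|A_Jy\|_\infty\qquad\text{for all }y\in\R^n .
\end{equation}
For an integer vector $c$ with one entry per row and $\|c\|_\infty\le K$, let
$H(c)$ be the family of forms
\[
h^c_{i,\sigma}(y)=2(c_i-A_iy)+1+\sigma S,\qquad\sigma\in\{-1,0,1\}.
\]
Their coefficients lie in $[-M,M]$. Their values at integer points are odd, and
hence nonzero.

Figure~\ref{fig:terms} defines a set of tuples $\TT_\varphi$. A tuple first
uses $n$ rows to move the origin close to a counterexample. It then reduces all
right-hand sides modulo $2K+1$, so that Lemma~\ref{lem:circuit} applies. Rows
that pass near the counterexample are unchanged by this reduction, while the
others may be corrupted. The tuple cannot tell which rows are unchanged. This
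is why Theorem~\ref{thm:cover} must work for an unknown subfamily $T$, and must
find its basis inside $T$.

\begin{figure}[t]
\begin{framed}
Let $\ell=O(\log^\kappa m)$ be the bound of Theorem~\ref{thm:cover} for
$3(m+n)$ forms. The set $\TT_\varphi$ contains one tuple for each set $J$ of
$n$ independent rows, each $\sigma\in\{-1,0,1\}^J$, each
$\epsilon\in\{-1,0,1\}^n$ and each $r\in\{1,\dots,\ell\}$. It is built as
follows.
\begin{enumerate}
\item Let $o=N\cdot\bigl(\lfloor A_J^{-1}b_J(\vec a)/N\rfloor+\epsilon\bigr)$,
rounding each coordinate.
\item For each row $i$, let
$c_i=\bigl((b_i(\vec a)-A_io+K)\imod(2K+1)\bigr)-K$.
\item Return $o+g(c)$, where $g$ is the tuple of terms that
Lemma~\ref{lem:circuit} gives for this algorithm:
  \begin{itemize}
  \item compute the $r$th region $R$ of
  $\Regions(H(c),M,\{h^c_{i,\sigma_i}: i\in J\})$;
  \item output an integer point of $R\cap[-M,M]^n$, or $0$ if there is no such
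  region or point.
  \end{itemize}
\end{enumerate}
\end{framed}
\vspace{-2ex}
\caption{The tuples used to instantiate a \lia-formula $\varphi$.}
\label{fig:terms}
\end{figure}

\begin{lemma}\label{lem:size}
$\TT_\varphi$ consists of $O(m^n\log^\kappa m)$ tuples of terms and can be
constructed in polynomial time.
\end{lemma}
\begin{proof}
There are at most $\binom{m+n}{n}9^n\ell$ tuples. Step~1 divides integer linear
terms by the constant $N|\det A_J|$, so $o$ and $c$ are tuples of terms. The
algorithm in Step~3 runs in polynomial time by Theorem~\ref{thm:cover} and
Lenstra's theorem. Its inputs and outputs are bounded by $K$ and $M$, as
Lemma~\ref{lem:circuit} requires.
\qed
\end{proof}

\begin{lemma}\label{lem:signs}
For all integer values of $\vec a$ and $\vec x$ there is $\vec t\in\TT_\varphi$
such that $\vec t(\vec a)$ and $\vec x$ satisfy the same inequalities
$A_ix\le b_i(\vec a)$. In particular, $\TT_\varphi$ is complete for $\varphi$.
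\end{lemma}
\begin{proof}
Let $b=b(\vec a)$ and $h_i(y)=2(b_i-A_iy)+1$. An integer point satisfies row
$i$ exactly when $h_i$ is positive there. Consider the polyhedron given by
$A_iy\le b_i$ for the rows that $\vec x$ satisfies, and by $A_iy\ge b_i+1$ for
the others. It contains $\vec x$, and it has a vertex because $A$ has rank $n$.
Let $J_0$ be a set of $n$ independent rows that are tight at this vertex. There
$|h_i|=1$ for $i\in J_0$. By proximity, the polyhedron contains an integer
point $z$ within distance $nD$ of the vertex. So
$|h_i(z)|\le1+2n^2\Delta D<S$ for $i\in J_0$.

Call row $i$ \emph{near} if $|h_i(z)|\le S'$. The rows of $J_0$ are near. Let
\[
T=\{h_i: i\text{ near}\}\cup\{h_i+S,\ h_i-S: i\in J_0\}.
\]
We claim that, for every row $i$, the sign of $h_i$ is constant on
$\cell(T,z)$. This is clear for near rows. If $y\in\cell(T,z)$, then
$|h_i(y)|<S$ for $i\in J_0$. Hence $\|A_{J_0}(y-z)\|_\infty<S$, and
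$\|y-z\|_\infty\le DS$ by~\eqref{eq:inverse}. Thus $|h_i(y)-h_i(z)|\le S'$ for
every row, which proves the claim for the remaining rows. It therefore suffices
to find a tuple whose value lies in $\cell(T,z)$.

Let $o=N\lfloor z/N\rfloor$, and let $c$ be the vector that Step~2 computes
from this $o$. Neither depends on a choice of $J$. For a near row we have
$|b_i-A_iz|\le S'$, so $|b_i-A_io|\le K$ and $c_i=b_i-A_io$. Hence the
substitution $y\mapsto o+y$ turns $T$ into a subfamily $T'$ of $H(c)$. Since
$z-o\in[0,N)^n$, the pair $(T',z-o)$ is admissible.

Theorem~\ref{thm:cover} gives a basis $\{h^c_{i,\sigma_i}: i\in J\}\subseteq T'$
and an index $r$ such that the $r$th region $R$ of this basis satisfies
$z-o\in R\subseteq\cell(T',z-o)$. The rows of $J$ are independent and near. So
$\|A_J^{-1}b_J-z\|_\infty\le DS'=N$ by~\eqref{eq:inverse}, and Step~1 computes
our point $o$ for some $\epsilon\in\{-1,0,1\}^n$.

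Consider the tuple for $(J,\sigma,\epsilon,r)$. The set $R\cap[-M,M]^n$
contains the integer point $z-o$, so $g(c)\in R$. Therefore
$o+g(c)\in\cell(T,z)$.
\qed
\end{proof}

\begin{theorem}\label{thm:main}
Fix $n$. Let $\varphi[\vec a,x_1,\dots,x_n]$ be a \lia-formula in which at most
$m$ atoms mention $\vec x$, and let $\mathcal S=\mathcal S_{\TT_\varphi}$. Then
$\mathcal P_{\mathcal S}$ decides $\exists\vec a\,\forall\vec x\,\varphi$ after
adding
\[
O\bigl(m^n\log^{\,n(n+1)^2/2}m\bigr)
\]
instances, where the hidden constant depends only on $n$. With shared subterms,
each instance has size polynomial in that of $\varphi$. The function
$\mathcal S$ runs in time polynomial in the sizes of $\varphi$ and of the given
model.
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:complete}, \ref{lem:size} and~\ref{lem:signs}. To
select a tuple, evaluate the polynomially many instances in the model.
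\qed
\end{proof}

\subsection{Mixed Real and Integer Arithmetic}

Now let the parameters be real or integer, and let there be $d$ real universal
variables $\vec y$ in addition to $\vec x$. Atoms are strict or weak linear
inequalities with rational coefficients. We allow the floor of a real term. As
in~\cite{RKK15,LW93}, real variables are instantiated by virtual substitution.

\begin{corollary}
Fix $n$ and $d$. If at most $m$ atoms of $\varphi[\vec a,\vec x,\vec y]$
mention $\vec x$ or $\vec y$, then $\forall\vec x\,\forall\vec y\,\varphi$ is
equivalent to a conjunction of $O(m^{n+d}\log^\kappa m)$ such instances, which
can be computed in polynomial time.
\end{corollary}
\begin{proof}
To eliminate a real variable, it suffices to substitute $-\infty$, the root of
each atom, and each root plus a positive infinitesimal~\cite{LW93}. These are
at most $2m+1$ substitutions, and each turns an atom into one linear inequality
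or a truth value. Eliminating $\vec y$ thus leaves at most $(2m+1)^d$ formulas,
each with at most $m$ atoms that mention $\vec x$. After clearing denominators,
each such atom is, up to negation, of the form $A_ix\le s(\vec a)$ with $A_i$
integral. This is equivalent to $A_ix\le\lfloor s(\vec a)\rfloor$. Apply
Lemmas~\ref{lem:size} and~\ref{lem:signs} with these floors as integer
parameters.
\qed
\end{proof}

\subsection{Comparison to Existing Approaches}

The selection function of~\cite{RKK15} reads residues from the current model
and writes them into the instance as constants. The witnesses
of~\cite{HKMMZ24} likewise contain constant offsets, which are bounded by a
proximity argument like the one in Lemma~\ref{lem:signs}. In
Figure~\ref{fig:terms} the offset $g(c)$ is computed by the term, so one tuple
serves many residue classes.

Compared with the bound of~\cite{ES08}, Theorem~\ref{thm:main} removes the
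dependence on $\phi$ and lowers the exponent of $m$ from $2n^2\bar\omega(n)$ to
$n$, up to logarithmic factors. The price is that our terms nest their
divisions, whereas the candidates of~\cite{ES08} round only once. The size of
each term still depends polynomially on the bit size of the input.

\section{A Lower Bound for All Selection Functions}\label{sec:lower}

We now show that the exponent $n$ cannot be lowered, even with terms of
unlimited size. The hard formulas say that a box contains a point of a lattice.
The logarithms arise from the many shapes that a box of given volume can have,
as they do in the lower bound for vertices of integer hulls~\cite{BHL92}.

Let $\lambda=4n3^n$, and fix an integer $\tau$ with
$2^\tau\ge n2^{n+1}\lambda^n$. For a large integer $\nu$, choose a prime $p$
with $2\cdot3^n2^\nu\le p\le4\cdot3^n2^\nu$. A \emph{shape} is a vector
$j\in\Z^n$ with all $j_i\ge\tau$ and $\sum_ij_i=\nu$. There are
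$\Theta(\nu^{n-1})$ shapes. A box of shape $j$ is a set
$\prod_i[g_i,g_i+\ell_i]$ with $\ell_i=\lambda2^{j_i}$. A point $y$ of this box
is \emph{shallow} if some $y_i$ is within $2^{-\tau}\ell_i$ of $g_i$ or of
$g_i+\ell_i$.

\begin{lemma}\label{lem:lattice}
There are a lattice $L\subseteq\Z^n$ of index $p$ and a set $\Sigma$ containing
at least half of the shapes such that, for each $j\in\Sigma$:
\begin{enumerate}
\item every box of shape $j$ meets $L$;
\item for at least half of the vectors $g\in\{0,\dots,p-1\}^n$, the box of
shape $j$ with lower corner $g$ contains no shallow point of $L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose a nonzero $q\in(\Z/p\Z)^n$ uniformly at random, and let
$L=\{y\in\Z^n: q\cdot y\equiv0\pmod p\}$. The body
$Y_j=\prod_i[-2^{j_i},2^{j_i}]$ contains at most $3^n2^\nu\le p/2$ integer
points. Each nonzero one is nonzero modulo $p$, so it lies in $L$ with
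probability at most $1/p$. Hence we can fix $q$ such that $Y_j\cap L=\{0\}$ for
at least half of the shapes. These shapes form $\Sigma$.

For $j\in\Sigma$, the successive minima of $L$ with respect to $Y_j$ are at
least $1$. By Minkowski's second theorem, the largest is at most
$p/2^\nu\le4\cdot3^n$. So $4\cdot3^nY_j$ contains $n$ independent vectors of
$L$. Rounding coefficients with respect to these vectors shows that every
translate of $2n3^nY_j$ meets $L$. These translates are the boxes of shape $j$,
which proves part~1.

A box of shape $j$ with an integer lower corner has at most
\[
\sum_i2(2^{-\tau}\ell_i+1)\prod_{i'\ne i}(\ell_{i'}+1)
\ \le\ n2^{n+1-\tau}\lambda^n2^\nu\ \le\ 2^\nu\ \le\ p/2
\]
shallow integer points. For a fixed integer offset $y$, exactly a fraction
$1/p$ of the vectors $g$ satisfy $g+y\in L$. Part~2 follows by the union bound.
\qed
\end{proof}

Call the boxes in part~2 \emph{hard}. There are $\Omega(p^n\nu^{n-1})$ of them.
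Let $A$ be a square integer matrix with $A\Z^n=L$ and entries in $[0,p]$, such
as the Hermite normal form. Introduce parameters $l_{i,s}$ and $r_{i,s}$ for
$1\le i\le n$ and $0\le s\le(\lambda+1)p$, and let
\[
\psi=\bigwedge_{i,s}\ l_{i,s}\le(Ax)_i\le r_{i,s},
\qquad
\chi=\bigvee_{j\in\Sigma}\ \bigwedge_{i,s,s'}\
r_{i,s'}-l_{i,s}\ge\lambda2^{j_i}.
\]
Put $\varphi_\nu=\chi\wedge\neg\psi$. By part~1 of Lemma~\ref{lem:lattice},
$\chi$ implies $\exists\vec x\,\psi$. Hence
$\exists\vec a\,\forall\vec x\,\varphi_\nu$ is unsatisfiable.

\begin{lemma}\label{lem:lower}
Every complete set $\TT$ for $\varphi_\nu$ has $\Omega(p^n\nu^{n-1})$ elements.
\end{lemma}
\begin{proof}
Let $\vec a^0$ be the assignment $l_{i,s}=r_{i,s}=s$. By
Lemma~\ref{lem:periodic}, there are an integer $P\ge(\lambda+1)p$ and rational
matrices $V_t$ such that, for all $t\in\TT$ and all integer vectors $\vec d$,
\[
A\,t(\vec a^0+P\vec d)=y_t+PV_t\vec d,
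\qquad\text{where }y_t=A\,t(\vec a^0)\in L .
\]
Fix a hard box $\beta=\prod_i[g_i,g_i+\ell_i]$. Call the $2n$ parameters
$l_{i,g_i}$ and $r_{i,g_i+\ell_i}$ \emph{active}. Take any $e\in\Z^n$, and any
positive integer $\sigma_\pi$ for each inactive parameter $\pi$. Put
$\sigma_\pi=0$ for active $\pi$. Let $\vec d$ have the entry $e_i-\sigma_\pi$
at $\pi=l_{i,s}$, and the entry $e_i+\sigma_\pi$ at $\pi=r_{i,s}$.

At $\vec a^0+P\vec d$, the active bounds imply all the others. So $\chi$ holds,
and $\psi$ says that $Ax\in\beta+Pe$. Some instance is false at this
assignment, so some $t\in\TT$ satisfies
\begin{equation}\label{eq:hit}
y_t+P\,(V_t\vec d-e)\in\beta .
\end{equation}
For each $t$, the vector $V_t\vec d-e$ is a linear function of $e$ and the
inactive $\sigma_\pi$. Choose $(e,\sigma)$ outside the kernels of those
functions that are not identically zero, and multiply it by a large integer.
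Then~\eqref{eq:hit} can hold only for a tuple $t$ whose function is identically
zero. Assign $\beta$ to such a tuple. Note that $y_t\in\beta$.

For this $t$, the columns of $V_t$ at inactive parameters vanish, and the two
active columns of coordinate $i$ sum to the $i$th unit vector. So, in a fixed
order on the parameters of coordinate $i$, the first one with a nonzero column
exists and is active. It depends only on $t$ and $i$. Thus $t$ determines one
endpoint of $[g_i,g_i+\ell_i]$, and whether it is the lower or the upper one.

Since $\beta$ is hard, $y_t$ is not shallow. The distance from $(y_t)_i$ to
this endpoint therefore lies in $(2^{-\tau}\ell_i,\ell_i]$. This leaves at most
$\tau$ possible values of $j_i$. Hence at most $\tau^n=O(1)$ hard boxes are
assigned to any one tuple.
\qed
\end{proof}

\begin{theorem}\label{thm:lower}
Fix $n$. For every sufficiently large $m$ there is a \lia-formula
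$\varphi[\vec a,x_1,\dots,x_n]$, with at most $m$ atoms that mention $\vec x$
and coefficients at most $m$ in absolute value, such that
$\exists\vec a\,\forall\vec x\,\varphi$ is unsatisfiable and every finite
unsatisfiable set of instances by terms has
\[
\Omega(m^n\log^{n-1}m)
\]
elements. In particular, $\mathcal P_{\mathcal S}$ needs this many instances
for every selection function $\mathcal S$ that returns terms.
\end{theorem}
\begin{proof}
Take $\varphi_\nu$ for the largest $\nu$ such that
$2n\bigl((\lambda+1)\cdot4\cdot3^n2^\nu+1\bigr)\le m$. The bounds on atoms and
coefficients hold, and $p=\Theta(m)$ and $\nu=\Theta(\log m)$. A finite set of
tuples whose instances are jointly unsatisfiable is complete. The claims follow
from Lemmas~\ref{lem:lower} and~\ref{lem:complete}.
\qed
\end{proof}

\section{Conclusion}

For one quantifier alternation, a fixed number $n$ of universal integer
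variables, and terms built from linear operations and division by constants,
the worst-case number of instances lies between $\Omega(m^n\log^{n-1}m)$ and
$O(m^n\log^{n(n+1)^2/2}m)$. The upper bound holds for all coefficients and is
achieved by a polynomial-time selection function. Since $O(m^n)$ virtual
instances suffice over the reals, the lower bound also separates the two
theories for every $n\ge2$.

The exact power of the logarithm remains open. Our constants grow very quickly
with $n$, and our terms simulate an integer programming algorithm, so the
construction is not meant to be implemented as it stands. It would be useful to
know whether much simpler nested terms give a similar bound, and what can be
achieved with further quantifier alternations.

\begin{thebibliography}{99}

\bibitem{ABCZ25}
S.~Akshay, A.~R. Balasubramanian, S.~Chakraborty, and G.~Zetzsche.
Presburger functional synthesis: Complexity and tractable normal forms.
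In \emph{KR}, 2025. arXiv:2508.07207.

\bibitem{AH26}
C.~Ari and R.~Hildebrand.
Bounded integer quadratic programming via symmetric displacement covers.
arXiv:2609.17889, 2026.

\bibitem{AB09}
S.~Arora and B.~Barak.
\emph{Computational Complexity: A Modern Approach}.
Cambridge University Press, 2009.

\bibitem{BHL92}
I.~B\'ar\'any, R.~Howe, and L.~Lov\'asz.
On integer points in polyhedra: A lower bound.
\emph{Combinatorica}, 12(2), 1992.

\bibitem{BCKO08}
M.~de~Berg, O.~Cheong, M.~van Kreveld, and M.~Overmars.
\emph{Computational Geometry: Algorithms and Applications}.
Springer, third edition, 2008.

\bibitem{BJ15}
N.~Bj{\o}rner and M.~Janota.
Playing with quantified satisfaction.
In \emph{LPAR (short papers)}, 2015.

\bibitem{BJ82}
C.~E. Blair and R.~G. Jeroslow.
The value function of an integer program.
\emph{Mathematical Programming}, 23, 1982.

\bibitem{Cassels59}
J.~W.~S. Cassels.
\emph{An Introduction to the Geometry of Numbers}. Springer, 1959.

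\bibitem{CMS24}
D.~Chistikov, A.~Mansutti, and M.~R. Starchak.
Integer linear-exponential programming in NP by quantifier elimination.
In \emph{ICALP}, 2024.

\bibitem{CGST86}
W.~Cook, A.~M.~H. Gerards, A.~Schrijver, and \'E.~Tardos.
Sensitivity theorems in integer linear programming.
\emph{Mathematical Programming}, 34, 1986.

\bibitem{CHKM92}
W.~Cook, M.~Hartmann, R.~Kannan, and C.~McDiarmid.
On integer points in polyhedra.
\emph{Combinatorica}, 12(1), 1992.

\bibitem{Cooper72}
D.~C. Cooper.
Theorem proving in arithmetic without multiplication.
\emph{Machine Intelligence}, 7, 1972.

\bibitem{ES08}
F.~Eisenbrand and G.~Shmonin.
Parametric integer programming in fixed dimension.
\emph{Mathematics of Operations Research}, 33(4), 2008. arXiv:0801.4336.

\bibitem{FK16}
A.~Farzan and Z.~Kincaid.
Linear arithmetic satisfiability via strategy improvement.
In \emph{IJCAI}, 2016.

\bibitem{GR20}
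M.~X. Goemans and T.~Rothvoss.
Polynomiality for bin packing with a constant number of item types.
\emph{Journal of the ACM}, 67(6), 2020.

\bibitem{HKMMZ24}
C.~Haase, S.~N. Krishna, K.~Madnani, O.~S. Mishra, and G.~Zetzsche.
An efficient quantifier elimination procedure for Presburger arithmetic.
In \emph{ICALP}, 2024. arXiv:2405.01183.

\bibitem{Kannan92}
R.~Kannan.
Lattice translates of a polytope and the Frobenius problem.
\emph{Combinatorica}, 12(2), 1992.

\bibitem{Lenstra83}
H.~W. Lenstra, Jr.
Integer programming with a fixed number of variables.
\emph{Mathematics of Operations Research}, 8(4), 1983.

\bibitem{LW86}
N.~Littlestone and M.~K. Warmuth.
Relating data compression and learnability.
Technical report, University of California, Santa Cruz, 1986.

\bibitem{LW93}
R.~Loos and V.~Weispfenning.
Applying linear quantifier elimination.
\emph{The Computer Journal}, 36(5), 1993.

\bibitem{RKK15}
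A.~Reynolds, T.~King, and V.~Kuncak.
An instantiation-based approach for solving quantified linear arithmetic.
arXiv preprint, October 2015.

\bibitem{RKK17}
A.~Reynolds, T.~King, and V.~Kuncak.
Solving quantified linear arithmetic by counterexample-guided instantiation.
\emph{Formal Methods in System Design}, 51(3), 2017.

\bibitem{Schrijver86}
A.~Schrijver.
\emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{Speyer08}
D.~E. Speyer.
Tropical linear spaces.
\emph{SIAM Journal on Discrete Mathematics}, 22(4), 2008.

\end{thebibliography}

\end{document}
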